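# Sharp Limits on Tracking No-Regret Allocations in Linear Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract.*** A game-based algorithm for best arm identification must turn the allocations of a no-regret learner into single arm pulls. In the PELEG algorithm of Zaki, Mohan and Gopalan, only the design matrix of the pulls matters. Its allocations within a phase also ignore the data, so the sampling rule may randomize and look ahead. We determine the optimal operator-norm error of such rules for $K$ arms in $\mathbb R^d$ over $T$ rounds. With $\mu=\min\{K,\ d\log(e+K/d),\ d^2\}$, it is
$$\Theta\Big(\sqrt{\min\{T,\mu\}}\Big)\ \text{ for deterministic rules},\qquad \Theta\Big(\sqrt{\min\{T,\mu,d+\log T\}}\Big)\ \text{ for randomized rules}.$$
The main step is a lower bound: under a suitable random allocation sequence, the error of every rule has at least Gaussian tails up to scale $\sqrt\mu$. We also construct an instance on which PELEG, as tuned, exceeds its stated sample complexity by a factor $\Omega(K/\log^3K)$.

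## 1 Introduction

The sample complexity of best arm identification is governed by a zero-sum game between an allocation over arms and an alternative model. Many algorithms let an online learner play the allocation side [4, 6]. The learner proposes a distribution in each round, but only one arm can be pulled. A *tracking rule* chooses that arm.

PELEG [1] uses this scheme to replace the optimization and rounding steps of RAGE [2]. Its analysis of a phase incurs two error terms: $K^2$ for tracking, and $\sqrt{t\log K}$ for the learner's regret.

PELEG's structure suggests much room for improving the first term. It needs the design matrix of the pulls to be accurate, and has no use for accurate counts. Moreover, its learner sees neither the rewards nor the pulls of the current phase. A tracking rule can therefore use private randomness, and can run the game ahead to see future allocations.

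In this paper we find, up to universal constants, the best error a tracking rule can guarantee for all $K$, $d$ and $T$. Deterministic rules cannot beat the $\sqrt T$ error of independent sampling until $T$ reaches $\mu$. Randomized rules do better for exponentially long, but reach the same level $\sqrt\mu$. Looking $\sqrt T$ rounds ahead does not help them. We then show that the regret term causes a real loss, so the main theorem of [1] does not hold with the learning rates given there.

### 1.1 Related Work

Garivier and Kaufmann [3] track pull counts, with each arm at most $1$ above and $K-1$ below its target. Degenne et al. [5] improve $K-1$ to $\log K$. This is an online form of the chairman assignment problem [7]. For the design matrix, these guarantees give error $O(K)$.

Tracking points of a polytope by its vertices is known as error diffusion, and greedy rules have bounded error on each fixed polytope [8, 9]. Carathéodory's theorem, in the form used by Schneider [10], gives error $O(d^2)$ in our setting.

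In online vector balancing, the optimal error is of order $\sqrt T$ for deterministic rules [11] and, in the maximum norm, $\sqrt{\log T}$ for randomized rules [12]. See [13] for an efficient algorithm and [14] for choices among more than two vectors. Our upper bounds $\sqrt T$ and $\sqrt{d+\log T}$ are routine consequences of this work. Its lower bounds do not transfer, because they force a choice between two given vectors, whereas a tracking rule may pull any arm.

Nearly translation-invariant densities underlie recent progress in discrepancy theory [15, 16, 17], and they also drive our horizon-free upper bound. The rate $\sqrt{d\log(K/d)}$ appears, with a volume lower bound, in pure differential privacy [19].

Table 1 lists the available guarantees.

## 2 Problem Statement and Notation

Let $K,d\ge2$. An arm set $\mathcal X$ consists of at most $K$ vectors $x_k\in\mathbb R^d$ with $\|x_k\|_2\le1$. An *allocation* $w_t$ is a probability vector over the arms, with design matrix $W_t=\sum_kw_t^kx_kx_k^T$. The sequence $w_1,\dots,w_T$ is fixed in advance.

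A *tracking rule* knows $\mathcal X$ and $T$. In round $t$ it picks any arm $k_t$ after seeing $w_1,\dots,w_t$. A rule with *lookahead* $\ell$ sees $w_1,\dots,w_{t+\ell}$. The error is
$$E_t=\sum_{s\le t}\big(W_s-x_{k_s}x_{k_s}^T\big).$$
Write $\|\cdot\|$ for the operator norm, and define
$$R_{\rm rand}(K,d,T)=\sup_{\mathcal X}\ \inf_{\text{rule}}\ \sup_{w_1,\dots,w_T}\ \mathbb E\max_{t\le T}\|E_t\|.$$
The infimum is over randomized rules without lookahead. Restricting it to deterministic rules defines $R_{\rm det}(K,d,T)$. Throughout,
$$\mu=\min\{K,\ d\log(e+K/d),\ d^2\}.$$
Logarithms are natural unless a base is shown, and $O,\Omega,\Theta$ hide only universal constants. Appendix A is a glossary.

| Rule | Error | Remarks |
|---|---|---|
| PELEG's analysis [1] | $K^2$ | One-sided bound |
| Count tracking [3, 5] | $O(K)$ | Ignores the features |
| Carathéodory, cf. [10] | $O(d^2)$ | Deterministic |
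| Halving with [12] | $O(\sqrt{d+\log T})$ | Randomized |
| This paper | $\Theta(\sqrt{\min\{T,\mu\}})$ | **Optimal, deterministic** |
| This paper | $\Theta(\sqrt{\min\{T,\mu,d+\log T\}})$ | **Optimal, randomized** |

*Table 1: Worst-case error in tracking the design matrix.*

## 3 Overview of Techniques

**Guessing an adaptive adversary: Kulkarni et al. [12].** In vector balancing, an adaptive adversary presents a vector orthogonal to the current error. A sequence fixed in advance can guess these moves. If the guesses cost $O(R^2)$ bits in total, an error $R$ appears within $e^{O(R^2)}$ rounds. We follow this plan, but we must first limit the rule's freedom to pull other arms.

**Random heights: Mulmuley et al. [20].** We give each arm a random height, and place each allocation on a facet of the upper convex hull. Pulling an arm below that facet increases the error in the normal direction. An argument in the style of the isolation lemma shows that few arms lie close to a typical facet. The rule then has few cheap responses. Each facet also has few close neighbours, which keeps the guessing cheap.

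**Subsets of least growth: Petridis [18].** For the horizon-free upper bound, we find a bounded set that grows by only a constant factor when the matrices $x_kx_k^T$ are added to it. We then pass to its subset of least growth.

## 4 Construction and Error Bounds

Let $v_1,\dots,v_N\in\mathbb R^n$ have heights $\xi_1,\dots,\xi_N$. A *cell* is a set $F$ of $n+1$ indices whose points are affinely independent. Let $\phi_F$ be the affine function with $\phi_F(v_k)=\xi_k$ for $k\in F$, and put
$$g_F(k)=\phi_F(v_k)-\xi_k,\qquad g(F,G)=\sum_{k\in G}g_F(k).$$
Our hard sequence is a random walk on cells.

> **Algorithm 1: Hard allocation sequence**
>
> **Input:** a family $\mathcal F$ of cells, a starting cell $F\in\mathcal F$, and $\alpha\ge1$.
>
> For epochs $j=1,\dots,\lceil8\alpha\rceil$:
> 1. Output $w^{(j)}$, drawn uniformly from the probability vectors supported on $F$.
> 2. Replace $F$ by $G\in\mathcal F$, drawn with probability proportional to $e^{-2\alpha g(F,G)}$.

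**Theorem 1 (Tail lower bound).** *There is a universal $c>0$ such that the following hold whenever $25\le\nu\le\mu$.*

*(a) For each $\ell\ge0$ there are an arm set and a random allocation sequence of length at most $16\nu(\ell+1)$ on which every randomized rule with lookahead $\ell$ satisfies*
$$\mathbb P\Big[\max_t\|E_t\|\ge c\sqrt\nu\Big]\ge\tfrac12e^{-200\nu}.$$

*(b) There is an arm set on which every deterministic rule without lookahead has $\lambda_{\max}(E_t)\ge c\sqrt\nu$ for some allocation sequence and some $t\le32\nu^{3/2}$.*

**Theorem 2 (Optimal tracking error).** *For all $K,d\ge2$ and $T\ge1$,*
$$R_{\rm det}=\Theta\Big(\sqrt{\min\{T,\mu\}}\Big),\qquad R_{\rm rand}=\Theta\Big(\sqrt{\min\{T,\mu,d+\log T\}}\Big).$$
*The second rate is unchanged if rules have lookahead $\ell\le\sqrt T$. The bound $O(\sqrt\mu)$ is attained at all times by a single deterministic rule.*

**Note 1.** Inequality (i) in the proof of [1, Lemma 2] uses $\lambda_{\max}(E_t)\le K^2$. By Theorems 1(b) and 2, for $\mu\ge25$ the best horizon-free replacement for $K^2$ is of order $\sqrt\mu$.

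**Note 2.** Like the tracking lemmas of [1, 3, 5], these theorems concern guarantees valid for every allocation sequence. They are not lower bounds on the sample complexity of identification. We do not claim that the $O(\sqrt\mu)$ rule is efficient, and we have not optimized constants.

## 5 Sketch of the Analysis

The proof has two parts: a lower bound for a game on vectors, and an invariant set for the error.

**1. Forcing the error out of a box.** Let $|\cdot|$ be a norm on $\mathbb R^n$ with unit ball $\mathcal B$, and suppose that
$$\tfrac14\mathcal B\subseteq\operatorname{conv}\{v_1,\dots,v_N\}\subseteq\mathcal B,\qquad N\le ne^\alpha,\qquad\alpha\ge1.\tag{1}$$
Given heights, put $a_k=(v_k,1,\xi_k)$. A *state* is a point $q=(z,p,h)\in\mathbb R^n\times\mathbb Z\times\mathbb R$. In each epoch a probability vector $w$ is announced. A player responds with any nonnegative integer vector $\sigma$, and the state becomes
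$$q'=q+\sum_k(nw_k-\sigma_k)a_k.\tag{2}$$
Set $\gamma=e^{-61}$ and $\rho=\gamma n$. Let $\mathcal D$ be the set of states with $|z|,|p|,|h|\le\rho$.

**Lemma 1 (Key Lemma).** *Under (1), there are heights in $[0,1]$ and inputs to Algorithm 1 with the following property. For every initial state and every randomized player, the probability that some state, the initial one included, lies outside $\mathcal D$ is at least $\frac12e^{-100\alpha n}$.*

**Proof sketch.** Suppose the player can usually stay in $\mathcal D$. For each cell, consider a safe state that is nearly extreme in the normal direction. From there only $e^{O(n)}$ responses are safe. One of them must serve many allocations, so it produces a large set of safe states. After suitable shifts, the sets from different cells overlap at most $e^{O(n)}$ times. Their total volume is then too large to fit. The full proof is in Appendix C.

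**2. Keeping the error bounded.** If $Q+\operatorname{conv}A\subseteq Q+A$, a point of $Q$ can absorb any input from $\operatorname{conv}A$ and return to $Q$ by subtracting an element of $A$.

**Lemma 2 (Invariant set).** *Let $A,X$ be nonempty finite subsets of a Euclidean space, and let $\kappa=|X+A|/|X|$. Suppose $|X'+A|\ge\kappa|X'|$ for all $X'\subseteq X$. Then $Q=(\kappa-1)\operatorname{conv}(X+A)$ satisfies $Q+\operatorname{conv}A\subseteq Q+A$.*

When $X$ is a single point, $Q$ is a translate of $(|A|-1)\operatorname{conv}A$, which gives the $O(K)$ error of count tracking. Appendix E obtains a better $X$ from a smooth density.

## 6 An Example for the Regret Term

In this section $C$, $D_{\theta^*}$, $D_m$, $B_m$, $r_m$ and $\epsilon_m$ have their meanings in [1] (see Appendix A). That paper tunes exponential weights by the doubling trick in its analysis, and uses the rate $D_m^{-2}\sqrt{8\log K/t}$ in its experiments.

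**Theorem 3.** *Let $m\ge2$, $K=d=4^m$, $x_k=e_k$ and $\theta^*=(1,1-2^{-m-2},0,\dots,0)$, with standard Gaussian noise. Then $C=1$ and $1/D_{\theta^*}\le96K$. For every $\delta\in(0,\frac12)$ and either tuning, with probability at least $1-\delta$, PELEG draws at least*
$$\frac{K^2\log^2(K/\delta)}{\log K}$$
*samples.*

On this instance, [1, Theorem 1] asserts a bound $O(K\log^2K\cdot\log^2(K/\delta))$. That theorem therefore fails for large $K$, however small $\delta$ is. The gap is in the proof of [1, Lemma 2], where an inequality is divided by a quantity that the same proof later shows to be negative. Our claim concerns only the June 2020 version.

**Note 3.** The constant learning rate $D_m^{-2}$ repairs this defect. With that rate, and any tracking rule satisfying $\lambda_{\max}(E_t)\le R$ after the burn-in, phase $m$ has length
$$N_m\le K+1+\frac{2B_m}{\epsilon_m^2}\Big(r_m^2+D_m^2(R+\log K)\Big).\tag{3}$$
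Note 1 identifies the best worst-case value of $R$ in this bound.

## 7 Concluding Remarks

We have determined the minimax error of tracking a design matrix, with and without randomization, at every horizon. Two questions remain. One is whether the horizon-free bound $O(\sqrt\mu)$ can be attained in polynomial time. The other is whether the particular sequences produced by a well-tuned learner are easier to track than the worst case.

**Broader Impact.** This work is mathematical, and we foresee no direct societal effect.

## A Glossary of symbols

1. $S_F=\operatorname{conv}\{v_k:k\in F\}$, the simplex of a cell.
2. $g_F(\sigma)=\sum_k\sigma_kg_F(k)$, the total gap of a response.
3. $C=\lambda_{\min}(\sum_kx_kx_k^T)$.
4. $1/D_{\theta^*}=\min_w\max_{x\ne x^*}\|x^*-x\|^2_{W^{-1}}/\langle\theta^*,x^*-x\rangle^2$, where $x^*$ is the best arm.
5. $\mathcal X_m$, the active set in phase $m$, and $B_m=\min_w\max_{x,x'\in\mathcal X_m}\|x-x'\|^2_{W^{-1}}$.
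6. $D_m=2(\sqrt2-1)\sqrt{C/(\operatorname{diam}(\mathcal X_m)^2\log K)}$, the radius of PELEG's ball of alternatives.
7. $r_m^2=8\log(K^2m^2/\delta)$ and $\epsilon_m=\min\{1,D_m\sqrt C/r_m\}\,2^{-m-1}$.

## B Technical lemmas

### B.1 Random heights

**Lemma 3.** *Under (1), there are heights in $[0,1]$ and a family $\mathcal F$ of cells with*
$$\sum_{F\in\mathcal F}\operatorname{vol}(S_F)\ge\tfrac12\,8^{-n}\operatorname{vol}(\mathcal B)$$
*such that every $F\in\mathcal F$ satisfies:*

*(i) $g_F(k)\ge0$ for all $k$, and $\sum_ke^{-2\alpha g_F(k)}\le12n$;*

*(ii) $\phi_F$ is $8$-Lipschitz for $|\cdot|$, and $0\le\phi_F(0)\le2$.*

*Proof.* Draw the heights independently with density $\alpha e^{-\alpha x}/(1-e^{-\alpha})$ on $[0,1]$. Almost surely they are *generic*: $g_F(k)\ne0$ for every cell $F$ and every $k\notin F$.

For every real $\tau$, a height $\xi$ satisfies
$$\mathbb E\big[e^{-2\alpha(\tau-\xi)}\mathbf 1\{\xi\le\tau\}\big]\le\mathbb P[\xi>\tau]+2e^{-\alpha}.\tag{4}$$
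Indeed, for $\tau\in[0,1]$ the left side is at most
$$\frac{e^{-\alpha\tau}}{1-e^{-\alpha}}=\mathbb P[\xi>\tau]+\frac{e^{-\alpha}}{1-e^{-\alpha}}.$$
It vanishes for $\tau<0$ and is decreasing for $\tau\ge1$.

Fix $y\in\frac18\mathcal B$ outside the affine hulls of all sets of $n$ of the points. Call a cell $F\subseteq I$ *optimal for the index set $I$* if $y\in S_F$ and $g_F\ge0$ on $I$.

There is at most one such cell. If $F$ and $G$ are both optimal, then $\phi_G\ge\phi_F$ on $S_F$ and $\phi_F\ge\phi_G$ on $S_G$, so $\phi_F(y)=\phi_G(y)$. Since $y$ is interior to $S_F$, the gap $g_G$ vanishes on $F$. Genericity gives $F=G$.

For the full index set an optimal cell $F(y)$ exists. It is an optimal basis of the linear program that maximizes $\sum_kw_k\xi_k$ over probability vectors with $\sum_kw_kv_k=y$.

Now fix $k$ and condition on the other heights. If no cell is optimal for the indices other than $k$, then $k\in F(y)$. Otherwise, let $G$ be that cell and put $\tau=\phi_G(v_k)$. When $\xi_k\le\tau$, we have $F(y)=G$ and $g_{F(y)}(k)=\tau-\xi_k$. When $\xi_k>\tau$, we have $k\in F(y)$. In all cases, (4) gives
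$$\mathbb E\,e^{-2\alpha g_{F(y)}(k)}\le2\,\mathbb P[k\in F(y)]+2e^{-\alpha}.$$
The sum over $k$ is at most $2(n+1)+2n\le6n$. By Markov's inequality, $F(y)$ satisfies (i) with probability at least $\frac12$.

By Fubini's theorem, some choice of heights makes $F(y)$ satisfy (i) for at least half of $\frac18\mathcal B$. Let $\mathcal F$ consist of these cells. Their simplices cover that half, which gives the volume bound.

For (ii), note that $\phi_F\ge0$ on $\frac14\mathcal B\supseteq y+\frac18\mathcal B$, while $\phi_F(y)\le1$. Hence $\phi_F$ is $8$-Lipschitz, and $0\le\phi_F(0)\le1+8|y|\le2$. ∎

### B.2 Choice of block sizes

**Lemma 4.** *If $25\le\nu\le\mu$, there are integers $b,s\ge1$ with $4bs\le d$, $\ b\,25^s\le K$ and $\nu/64\le bs^2\le\nu$.*

*Proof.* Let $M=\min\{d/4,K/25,\nu\}$, which is at least $1$. Put
$$s=\big\lfloor\min\{M,\ \log_{25}(K/M),\ \nu/M\}\big\rfloor\ge1,\qquad b=\lfloor M/s\rfloor\ge1.$$
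Then $M/2\le bs\le M$, and the three upper bounds follow.

If $M\ne d/4$, then $bs^2\ge M/2\ge\nu/50$. If $M=d/4$, then $K/M=4K/d\ge25$, so $K/M\ge e+K/d$. Therefore
$$bs^2\ge\tfrac14\min\{M^2,\ M\log_{25}(K/M),\ \nu\}\ge\tfrac14\min\{\nu/16,\ \nu/13,\ \nu\}=\nu/64.\qquad∎$$

## C Proof of Key Lemma

Take the heights and the family $\mathcal F$ from Lemma 3. For $F\in\mathcal F$, define the linear functional
$$L_F(z,p,h)=h-\big(\phi_F(z)-\phi_F(0)\big)-p\,\phi_F(0).$$
Then $L_F(a_k)=-g_F(k)$, and $|L_F|\le11\rho$ on $\mathcal D$. By Lemma 3(i),
$$\sum_{G\in\mathcal F}e^{-2\alpha g(F,G)}\le\prod_k\big(1+e^{-2\alpha g_F(k)}\big)\le e^{12n}.\tag{5}$$
Put $\operatorname{cost}(F,G)=13n+2\alpha g(F,G)$. By (5), Algorithm 1 moves from $F$ to $G$ with probability at least $2e^{-\operatorname{cost}(F,G)}$.

We define sets $Q_\omega(F)\subseteq\mathcal D$ of states that are safe against a guessing budget $\omega\in\mathbb R$. For $\omega\le0$, let $Q_\omega(F)=\mathcal D$. For $\omega>0$, call a response $\sigma$ to $w$ *safe* if the new state (2) satisfies
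$$q'\in Q_{\omega-\operatorname{cost}(F,G)}(G)\qquad\text{for all }G\in\mathcal F.$$
Let $Q_\omega(F)$ consist of the $q\in\mathcal D$ for which a uniform $w$ supported on $F$ has a safe response with probability at least $\frac12$. This is a recursion on $\lceil\omega/(13n)\rceil$, and the sets are Borel by induction.

**Claim 1.** *Suppose the current cell is $F$ and $q\in\mathcal D\setminus Q_\omega(F)$. Then the state leaves $\mathcal D$ within $\lceil\omega/(13n)\rceil$ epochs with probability at least $\frac12e^{-\omega}$.*

*Proof.* Here $\omega>0$, and we induct on $\lceil\omega/(13n)\rceil$. With probability at least $\frac12$, the announced $w$ has no safe response. Condition on such a $w$ and on the player's response.

If $q'\notin\mathcal D$, the state has left. Otherwise $q'\in\mathcal D\setminus Q_{\omega-\operatorname{cost}(F,G)}(G)$ for some $G$. The next cell is drawn independently of the response. By induction, the conditional probability of leaving in time is at least
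$$2e^{-\operatorname{cost}(F,G)}\cdot\tfrac12e^{-\omega+\operatorname{cost}(F,G)}=e^{-\omega}.\qquad∎$$

**Claim 2.** *For $\omega_0=100\alpha n$, some $F\in\mathcal F$ has $Q_{\omega_0}(F)=\emptyset$.*

Since $\omega_0/(13n)\le8\alpha$, starting Algorithm 1 at this cell proves the lemma.

*Proof of Claim 2.* Suppose that every $Q_{\omega_0}(F)$ is nonempty.

**Step 1: Extreme safe states.** Let $\beta=\gamma/(4\alpha)$, so that $\beta\omega_0=25\rho$ and $\beta n\le\rho/4$. Define
$$H(F)=\sup\{L_F(q)+\beta\omega:\ \omega\le\omega_0,\ q\in Q_\omega(F)\}.$$
This is finite and at least $14\rho$. Choose $\omega_F\le\omega_0$ and $q_F\in Q_{\omega_F}(F)$ with
$$L_F(q_F)+\beta\omega_F\ge H(F)-\beta n.$$
Since $L_F(q_F)\le11\rho$, we have $\omega_F>0$.

Let $q'$ arise from $q_F$ by a safe response $\sigma$ to some $w$ supported on $F$. Then $L_F(q')=L_F(q_F)+g_F(\sigma)$. Safety gives $L_G(q')+\beta(\omega_F-\operatorname{cost}(F,G))\le H(G)$ for every $G$. Combining these relations,
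$$(L_G-L_F)(q')+g_F(\sigma)\le H(G)-H(F)+14\beta n+\tfrac\gamma2\,g(F,G).\tag{6}$$

**Step 2: Few responses are safe.** Taking $G=F$ in (6) gives $2\alpha g_F(\sigma)\le7\gamma n\le n$. Both $q_F$ and $q'$ lie in $\mathcal D$, so their $p$-coordinates give $\sum_k\sigma_k\le n+2\rho\le2n$. The number of vectors $\sigma$ with these two properties is at most
$$\sum_\sigma e^{\,n-2\alpha g_F(\sigma)}\,2^{\,2n-\sum_k\sigma_k}=(4e)^n\prod_k\Big(1-\tfrac12e^{-2\alpha g_F(k)}\Big)^{-1}\le(4e)^ne^{12n}\le e^{15n}.$$

Hence one response is safe for at least a fraction $\frac12e^{-15n}$ of the vectors $w$. Let $Y_F$ be the set of states it produces from those $w$. These states share one $p$-coordinate, say $p_F$. Their $z$-coordinates form a set $Z_F\subseteq\rho\mathcal B$. Since $\sum_kw_kv_k$ is uniform on $S_F$,
$$\operatorname{vol}(Z_F)\ge\tfrac12e^{-15n}\,n^n\operatorname{vol}(S_F).\tag{7}$$

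**Step 3: Shifted sets rarely overlap.** Put
$$Z_F^+=Z_F+\gamma\sum_{k\in F}v_k\subseteq3\rho\mathcal B.$$
Suppose $p_F=p_G$ and $Z_F^+$ meets $Z_G^+$. Then there are $q'\in Y_F$ and $q''\in Y_G$ such that $q'-q''$ agrees with $\gamma\big(\sum_{k\in G}a_k-\sum_{k\in F}a_k\big)$ in its $z$- and $p$-coordinates. The functional $L_G-L_F$ does not involve $h$, so
$$(L_G-L_F)(q'-q'')=\gamma\big(g(F,G)+g(G,F)\big).$$
Adding (6) for $q'$ to its counterpart for $q''$, with $F$ and $G$ exchanged, bounds the left side by
$$28\beta n+\tfrac\gamma2\big(g(F,G)+g(G,F)\big).$$
It follows that $2\alpha g(F,G)\le28n$. By (5), at most $e^{40n}$ cells $G$ satisfy this for a given $F$.

The integer $p_F$ takes at most $2\rho+1\le e^n$ values. So no point lies in more than $e^{41n}$ of the sets $Z_F^+$.

**Step 4: Comparing volumes.** By (7) and Lemma 3,
$$\tfrac14e^{-15n}(n/8)^n\operatorname{vol}(\mathcal B)\le\sum_F\operatorname{vol}(Z_F^+)\le e^{41n}(3\gamma n)^n\operatorname{vol}(\mathcal B).$$
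Thus $\gamma\ge e^{-56}/96>e^{-61}$, a contradiction. ∎

## D Proofs of the lower bounds

Take $b,s$ from Lemma 4. Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $\mathbb R^s$ with at most $5^s$ points. Its convex hull contains the ball of radius $\frac12$. We prove Theorem 1 with $c=\gamma/24$.

### D.1 Proof of Theorem 1(a)

Let $n=bs$. Give $\mathbb R^n=(\mathbb R^s)^b$ the norm $|z|=\sum_i\|z_i\|_2$, so that $|z|\le\sqrt b\,\|z\|_2$. Let the $v_k$ be the vectors with one block in $\mathcal N$ and all other blocks zero. Then (1) holds with $\alpha=2s$.

With the heights of the Key Lemma, the arms are $x_k=a_k/\sqrt3$, together with the zero vector. There are at most $b5^s+1\le K$ of them. They lie in the unit ball of $\mathbb R^{n+2}$, and $n+2\le d$.

Each epoch of Algorithm 1 becomes $\ell$ rounds allocated wholly to the zero arm, followed by $n$ rounds of $w^{(j)}$. The total length is $16s(n+\ell)\le16\nu(\ell+1)$.

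During epoch $j$, a rule with lookahead $\ell$ cannot see $w^{(j+1)}$. Its pull counts for the nonzero arms are therefore a legal response in (2). At the end of each epoch, the column of $E_t$ indexed by the $p$-coordinate equals $q/3$. If $q\notin\mathcal D$, then
$$\|E_t\|\ge\frac{\|q\|_2}3>\frac{\rho}{3\sqrt b}=\frac\gamma3\sqrt{bs^2}\ge c\sqrt\nu.$$
By the Key Lemma, this happens with probability at least $\frac12e^{-200bs^2}\ge\frac12e^{-200\nu}$. ∎

### D.2 Proof of Theorem 1(b)

Let $n=bs^2$. View $z\in\mathbb R^n$ as $b$ matrices $z_i$ of size $s\times s$, and let $|z|$ be the sum of their nuclear norms. For $k=(i,y,y')$ with $y,y'\in\mathcal N$, let $v_k$ have $yy'^T$ in position $i$ and zeros elsewhere. Then (1) holds with $\alpha=4s$.

The arms have $b+1$ blocks of size $s$, numbered $0,\dots,b$, and two further coordinates:
$$x_k=\tfrac1{\sqrt3}\big(y\text{ in block }0;\ \ y'\text{ in block }i;\ \ \sqrt{\xi_k},\ \sqrt{1-\xi_k}\big).$$
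These are at most $K$ unit vectors in dimension $(b+1)s+2\le d$. Each epoch becomes $n$ rounds of $w^{(j)}$, for a total of $32sn\le32\nu^{3/2}$ rounds.

At the end of an epoch we have $p=0$. The last two diagonal entries of $E=E_t$ are $\pm h/3$, so $|h|\le3\lambda_{\max}(E)$. The blocks of $E$ satisfy
$$E_{0i}=z_i/3,\qquad\operatorname{tr}E_{00}=\sum_{i\ge1}\operatorname{tr}E_{ii}=0,\qquad E_{ij}=0\ \text{ for distinct }i,j\ge1.$$

Choose orthogonal matrices $O_i$ such that $\operatorname{tr}(z_iO_i)$ is the nuclear norm of $z_i$. Let $U$ be the stack of $I_s,O_1/\sqrt b,\dots,O_b/\sqrt b$ and two zero rows. Then
$$\frac{2|z|}{3\sqrt b}=\operatorname{tr}(U^TEU)\le2s\,\lambda_{\max}(E).$$
Thus $q\notin\mathcal D$ implies $\lambda_{\max}(E)>\gamma\sqrt n/3\ge c\sqrt\nu$. This has positive probability by the Key Lemma, so it occurs for some fixed sequence. ∎

### D.3 The lower bounds in Theorem 2

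**A baseline.** Let $M=\min\{T,K,d\}$ and $j=\max\{1,\lfloor M/2\rfloor\}$. Use the arms $(e_1+e_k)/2$ for $k\le2j$, with the uniform allocation for $j$ rounds.

Each arm receives total weight $\frac12$ and an integer number of pulls. So the entries $(1,k)$ of $E_j$, for $2\le k\le2j$, have modulus at least $\frac18$. Every rule, with any lookahead, therefore has
$$\|E_j\|\ge\sqrt{2j-1}/8=\Omega(\sqrt M).$$
This also covers the cases below in which $\nu<25$.

**Deterministic rules.** Apply Theorem 1(a) with $\ell=0$ and $\nu=\min\{\mu,T/16\}$. An event of positive probability occurs for some fixed sequence.

**Randomized rules.** Let $\ell\le\sqrt T$ and
$$\nu=\min\Big\{\mu,\ \tfrac1{201}\log\tfrac T{\ell+1}\Big\}.$$
If $\nu\ge25$, concatenate $\lceil2e^{200\nu}\rceil$ independent copies of the sequence in D.1. The length is at most $(\ell+1)e^{201\nu}\le T$. Allocate any remaining rounds to the zero arm.

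The Key Lemma holds from every initial state. Hence, conditionally on the past, each copy produces error $c\sqrt\nu$ with probability at least $\frac12e^{-200\nu}$. The expected maximum error is at least $(1-1/e)c\sqrt\nu$, and by averaging the same holds for some fixed sequence.

Combining this with the baseline finishes the proof, because
$$\min\{T,\mu,d+\log T\}\le\min\{T,K,d\}+\min\{\mu,\log T\}.\qquad∎$$

## E Proofs of the upper bounds

We give three rules; Theorem 2 follows by choosing the best one allowed. Symmetric matrices carry the Frobenius inner product, and $A=\{x_kx_k^T\}$.

### E.1 The bound $\sqrt T$

If $k$ is drawn from $w_t$, the squared Frobenius norm of $E_{t-1}+W_t-x_kx_k^T$ has mean at most $\|E_{t-1}\|_{\rm Fr}^2+1$. Pulling a minimizing arm gives $\|E_t\|\le\sqrt t$.

### E.2 The bound $O(\sqrt{d+\log T})$

We use the main theorem of [12]. For any fixed finite sequence of vectors of Euclidean norm at most $1$, an online algorithm chooses random signs so that every prefix sum $S$ satisfies $\|\langle S,u\rangle\|_{\psi_2}=O(1)$ for all unit vectors $u$.

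Choose $L$ with $2^L\ge KT$. Approximate each $w_t$, within $1/T$ in $\ell_1$, by the uniform distribution on a multiset of $2^L$ arms.

For $j=L,\dots,1$, pair up the $2^j$ remaining arms. Feed $(x_kx_k^T-x_{k'}x_{k'}^T)/2$ for each pair $(k,k')$ to the $j$-th of $L$ independent copies of the signing algorithm, and keep the arm indicated by the sign. Pull the last remaining arm. The copies persist across rounds.

The input to copy $j$ depends only on copies with larger index, so the theorem applies conditionally on those. Up to a matrix of norm at most $1$, we have $E_t=-\sum_j2^{1-j}S_j$, where $S_j$ is a prefix sum of copy $j$. Hence $\|y^TE_ty\|_{\psi_2}=O(1)$ for every unit vector $y$. A union bound over $t\le T$ and a $\frac14$-net of size at most $9^d$ gives
$$\mathbb E\max_{t\le T}\|E_t\|=O\big(\sqrt{d+\log T}\big).$$

### E.3 The bound $O(\sqrt\mu)$

*Proof of Lemma 2.* Let $Y=X+A$. For a vector $u$, let $a\in A$ maximize $\langle u,\cdot\rangle$, and put $h=\langle u,a\rangle$. Write $Z_X=\sum_{x\in X}e^{\langle u,x\rangle}$, and define $Z_Y$ likewise.

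Apply the hypothesis to $X'=\{x\in X:\langle u,x\rangle\le r\}$ and take complements. This gives
$$|\{y\in Y:\langle u,y\rangle>r+h\}|\le\kappa\,|\{x\in X:\langle u,x\rangle>r\}|.$$
Multiply by $e^r$ and integrate over $r\in\mathbb R$. Together with $X+a\subseteq Y$, we obtain
$$e^hZ_X\le Z_Y\le\kappa e^hZ_X.\tag{8}$$

Let $\Psi(u)=\kappa\log Z_Y-\log Z_X$. Then
$$\nabla\Psi(u)-a=\sum_{y\in Y}e^{\langle u,y\rangle}\Big(\frac\kappa{Z_Y}-\frac{\mathbf 1\{y\in X+a\}}{e^hZ_X}\Big)\,y.$$
The coefficients are nonnegative by (8), and they sum to $\kappa-1$. So $\nabla\Psi(u)\in Q+A$ for every $u$.

Now take $z\in Q+\operatorname{conv}A$. By (8),
$$\langle u,z\rangle\le(\kappa-1)\log Z_Y+h\le\Psi(u)\qquad\text{for all }u.$$
For $\varepsilon>0$, let $u_\varepsilon$ minimize $\Psi(u)-\langle u,z\rangle+\varepsilon\|u\|_2^2$. Then $\varepsilon\|u_\varepsilon\|_2^2\le\Psi(0)$, so
$$\|\nabla\Psi(u_\varepsilon)-z\|_2=2\varepsilon\|u_\varepsilon\|_2\to0\qquad(\varepsilon\to0).$$
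Since $Q+A$ is closed, it contains $z$. ∎

**Lemma 5.** *Let $Z$ be a random symmetric matrix with density $f$, and put $\bar f(y)=\max_{a\in A}f(y-a)$. If $\int\bar f\le16$, some deterministic rule has $\|E_t\|\le48(4\,\mathbb E\|Z\|+1)$ for all $t$.*

*Proof.* The sizes of the iterated sumsets $A+\dots+A$ grow at most polynomially. So one of them, $M$, has $|M+A|<\frac32|M|$. For a symmetric matrix $z$ and $\tau>0$, let
$$X_{z,\tau}=\{x\in z+M:\ \|x\|\le2\,\mathbb E\|Z\|,\ f(x)>\tau\}.$$
Then $X_{z,\tau}+A\subseteq\{y\in z+M+A:\bar f(y)>\tau\}$. Integrating over $z$ and $\tau$, and using Markov's inequality,
$$\iint|X_{z,\tau}|\ge\tfrac12|M|,\qquad\iint|X_{z,\tau}+A|\le16|M+A|<24|M|.$$
Hence some $X_{z,\tau}$ has $|X_{z,\tau}+A|<48|X_{z,\tau}|$.

Let $X$ be a nonempty subset of it that minimizes $|X+A|/|X|$. Lemma 2 gives a set $Q$ whose operator-norm diameter is at most $48(4\,\mathbb E\|Z\|+1)$. Fix $q_0\in Q$. Since $W_t\in\operatorname{conv}A$, the rule can always pull an arm that keeps $q_0+E_t\in Q$. ∎

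It remains to choose $Z$. By restricting to a subspace containing the arms, we may assume $d\le K$; this does not increase $\mu$. Let $\Gamma$ be a standard Gaussian on the symmetric matrices, for which $\mathbb E\|\Gamma\|\le2\sqrt d$.

**First choice.** Let $Z=2\sqrt d\,\Gamma$. By Gaussian concentration,
$$\int\bar f\le\mathbb E\,e^{\|\Gamma\|/(2\sqrt d)}\le e^{1+1/(8d)}\le16.$$
Since $\mathbb E\|Z\|\le4d$, Lemma 5 gives error $O(d)$.

**Second choice.** Let $m=\max\{1,\lceil\log_2(K/d)\rceil\}$. Let the $\zeta_k$ be independent, equal to $0$ with probability $\pi_0=1-2^{-m}$ and to $j\ge1$ with probability $\pi_j=2^{-m-j}$. Put
$$Z=\sqrt m\,\Gamma+\sum_k(\zeta_k-\mathbb E\zeta_k)\,x_kx_k^T.$$
We have $\mathbb E\zeta_k^2=6\cdot2^{-m}$. Bounding the sum in Frobenius norm gives
$$\mathbb E\|Z\|\le2\sqrt{md}+\sqrt{6d}=O\Big(\sqrt{\min\{K,\ d\log(e+K/d)\}}\Big).$$

Fix $a\in A$. Let $\varphi$ be the density of $\sqrt m\,\Gamma$, and let $\psi(y)=\sum_j\pi_j\varphi(y-ja)$. Completing the square, and using $\pi_0\ge\frac12$ and $\pi_m=4^{-m}$,
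$$\varphi(y-a)\le\sqrt e\,\varphi(y)^{1-1/m}\varphi(y-ma)^{1/m}\le8\sqrt e\,\psi(y).$$
Since $\pi_j=2\pi_{j+1}$ for $j\ge1$,
$$\psi(y-a)\le\varphi(y-a)+2\psi(y)\le16\psi(y).$$
Translation and convolution with the remaining summands preserve this inequality. Hence $\bar f\le16f$, and Lemma 5 applies.

The better of the two choices gives error $O(\sqrt\mu)$. ∎

## F Proofs for Section 6

### F.1 Proof of Theorem 3

Clearly $C=1$. Put weight $\frac13$ on each of arms 1 and 2, and spread the rest uniformly. This gives
$$1/D_{\theta^*}\le\max\{6\cdot4^{m+2},\ 3K\}=96K.$$

In every phase $j$, the radius $D_j$ equals the same $D\le1$, and $\epsilon_j=D\,2^{-j-1}/r_j$.

For a positive diagonal matrix $V$, the minimizer of $\|\lambda\|_V^2$ subject to $\lambda_i-\lambda_{i'}\ge\epsilon_j$ has $\ell_1$-norm $\epsilon_j\le D$. So PELEG's ball constraint is inactive, with two consequences:

- Every gain $(\lambda_t^Tx_k)^2$ is at most $\epsilon_j^2$.
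- Phase $j$ ends only when the pull counts of every active pair satisfy
$$\frac1{n_i}+\frac1{n_{i'}}<\frac{\epsilon_j^2}{r_j^2}\le\frac{4^{-j-1}}{r_j^4}.\tag{9}$$

**Arms 1 and 2 survive to phase $m$.** Eliminating either in a phase $j<m$ requires one of at most $2K$ estimated differences to exceed its mean by $2^{-j-2}-2^{-m-2}\ge2^{-j-3}$.

Given the past, the pulls of the phase do not depend on its rewards. Each estimate is therefore Gaussian, with variance bounded by (9). The probability of such an elimination in any phase $j<m$ is at most
$$\sum_j2Ke^{-r_j^4/32}\le\sum_j\frac{2\delta}{Kj^2}\le\delta.$$

**Phase $m$ is long.** Under either tuning, the learning rate in the learner's $t$-th round is at most $4D^{-2}\sqrt{\log K/t}$. Each cumulative gain lies in $[0,t\epsilon_m^2]$. Hence
$$w_t^k\le\frac1K\exp\Big(\frac{\sqrt{t\log K}}{Kr_m^2}\Big)\le\frac eK\qquad\text{for }t\le t^*:=\frac{K^2r_m^4}{\log K}.$$

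PELEG's tracking rule exceeds each arm's cumulative weight by at most $1$, where the burn-in counts as weight $1$ [1, Lemma 3]. Up to round $t^*$, each arm is therefore pulled at most
$$2+et^*/K\le2+Kr_m^4$$
times. But (9) requires $n_i>4Kr_m^4$. So the phase lasts more than $t^*\ge K^2\log^2(K/\delta)/\log K$ rounds. ∎

### F.2 Proof of (3)

Suppose the phase has not ended $t$ rounds after the burn-in. Every alternative has norm at most $D_m$, and $\lambda_s$ is a best response to $W_s$. The stopping rule and the tracking bound therefore give
$$\sum_{s\le t}\|\lambda_s\|_{W_s}^2\le r_m^2+RD_m^2.$$

The gains lie in $[0,D_m^2]$, and $e^x\le1+2x$ on $[0,1]$. Exponential weights with rate $D_m^{-2}$ thus satisfies
$$\max_k\sum_{s\le t}(\lambda_s^Tx_k)^2\le D_m^2\log K+2\sum_{s\le t}\|\lambda_s\|_{W_s}^2.$$

Let $W^*$ be a design attaining $B_m$. By Cauchy–Schwarz, $\|\lambda_s\|_{W^*}^2\ge\epsilon_m^2/B_m$ for each $s$. The left side above is therefore at least $t\epsilon_m^2/B_m$. Rearranging gives (3). ∎
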